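# Optimal Sampling for State Similarity in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bisimulation metrics call for an optimal transport computation at every pair of states. Ferns, Castro, Precup and Panangaden (2006) proposed matching a few sampled successors instead. We determine how accurate this can be when the samples are redrawn at each iteration and may be correlated in any way. For $n$ states and horizon $H\le e^{(\ln n)^{1/4}}$, the best worst-case relation between the true metric $d$ and the sampled metric $\tilde d$ is $d\le\tilde d\le O(d^\theta)$, with $\theta=\Theta(1/(H\log\log n))$. One sample per state and action attains this exponent, and $n^{1-\zeta}$ samples do no better, for any fixed $\zeta>0$. When the horizon and the number of actions are polylogarithmic, a randomized partition refinement attains it, up to an additive error, in nearly linear time and without solving a transport problem. We also treat long horizons. If every pair of states of a Markov chain can be coupled in $L$ steps, the best single-sample scheme needs $\exp((\log n)^{1-\Theta(1/L)})$ steps in the worst case, for each large fixed $L$.

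## 1 Introduction

To shrink a Markov decision process (MDP) by merging states, one must first decide which states behave alike. Bisimulation (Larsen & Skou, 1991; Givan et al., 2003) gives an exact answer, which partition refinement computes quickly and which an arbitrarily small perturbation can destroy. The bisimulation metric (Ferns et al., 2004) is robust and controls differences in optimal value. Its price is a Kantorovich problem for each pair of states, each action and each iteration.

Ferns et al. (2006) examined several ways to avoid that price. Total variation over states is cheap but separates bisimilar states. Total variation over bisimulation classes is discontinuous. Their best method in experiments drew ten successors per state and action and matched them by the Hungarian algorithm. They proved that it converges as the number of samples grows, which leaves open what a small number of samples can guarantee.

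Later work gave exact algorithms for Markov chains (Chen et al., 2012), faster iterative and stochastic solvers (Calo et al., 2024; 2025), and sample bounds that grow with the number of states (Tao et al., 2025). All of these work with pairs of states. Methods that use one sample at a time have assumed deterministic dynamics (Castro, 2020), or have adopted the independent coupling and accepted positive distances between bisimilar states (Castro et al., 2021).

Samples need not be independent, however. A simulator may use common random numbers across states, as in Ng and Jordan (2000), and this can reduce the error greatly. In this paper we allow every possible correlation and find the optimal guarantee. It is a Hölder bound with exponent of order $1/(H\log\log n)$, and this order is the same for every sample size from $1$ to $n^{1-\zeta}$. In the worst case, then, matching additional samples improves the exponent by at most a constant factor until there are nearly enough of them to learn the model. We also give a fast algorithm, which makes total variation over classes stable by rounding at random. We know of no earlier nearly linear time algorithm with such a guarantee for general stochastic MDPs.

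The closest earlier results concern a single step. Distributions on an $n$-point metric space can be coupled simultaneously at a cost of $O(\log n)$ times the Kantorovich distance (Kleinberg & Tardos, 2002; Charikar, 2002; Fakcharoenphol et al., 2004; Li & Anantharam, 2019). This factor is necessary (Karloff et al., 2009). Our lower bound shows that a power of it must be paid again at each step, over an ever longer horizon, on essentially the same state space. The construction uses quotients of the cube by a code, an idea from Khot and Naor (2006). Our algorithm combines approximate partition refinement (Dean et al., 1997) with randomly shifted grids, familiar from Indyk and Thaper (2003). Single-sample schemes are the grand couplings of Propp and Wilson (1996). Grimmett and Holmes (2021) study whether these coalesce, and Sixta and Rosenthal (2026) study when common random numbers are optimal.

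Section 2 fixes notation and states the results we borrow. Section 3 defines sampled metrics and presents the theorems. Section 4 describes the instance behind the lower bounds, and Section 5 concludes. Proofs are in Appendix A.

## 2 Background

### 2.1 Markov Decision Processes

An MDP has a set $S$ of $n\ge2$ states, a finite set $A$ of actions, transition distributions $P_s^a$, and rewards $r_s^a\in[0,1]$. We write $N$ for the number of nonzero transition probabilities. We fix $c\in[1/2,1)$ and call $H=1/(1-c)$ the horizon, so that $e^{-2/H}\le c\le e^{-1/H}$.

### 2.2 Bisimulation Metrics

Let $T_K(h)(P,Q)$ be the minimum of $\mathbb E\,h$ over couplings of $P$ and $Q$. The bisimulation metric $d_{fix}$ is the unique fixed point of

$$F(h)(s,s')=\max_{a}\Big((1-c)|r_s^a-r_{s'}^a|+c\,T_K(h)(P_s^a,P_{s'}^a)\Big).$$

This is the pseudometric of Ferns et al. (2006), scaled to take values in $[0,1]$. For any discount factor at most $c$, the optimal values satisfy $|V^*(s)-V^*(s')|\le H\,d_{fix}(s,s')$.

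### 2.3 Couplings

A *causal coupling* of a Markov chain is a process $(Y_t,Y'_t)$, adapted to some filtration, in which each coordinate takes a correct step of the chain conditionally on the past. We use three known facts.

**Fact 2.1** (Angel & Spinka, 2019, Theorem 2). *Finitely many distributions on a finite set can be coupled so that any two at total variation distance $x$ disagree with probability at most $2x/(1+x)$.*

In particular, they disagree with probability at most $2x$ and agree with probability at least $(1-x)/2$.

**Fact 2.2** (Li & Anantharam, 2019). *For a metric $h$ on at most $n$ points, any family of distributions can be coupled so that each pair $P,Q$ has expected distance at most $56(1+\ln n)\,T_K(h)(P,Q)$.*

This extends to pseudometrics by first sampling a class of points at distance zero.

**Fact 2.3** (small-set expansion; O'Donnell, 2014, Section 9.5). *Let $B\subseteq\mathbb F_2^m$ have density $\mu$. Let $x$ be uniform, and let $e$ be independent of $x$ with i.i.d. Bernoulli$(p)$ coordinates, $p\le1/2$. Then $\Pr[x\in B,\ x+e\in B]\le\mu^{1/(1-p)}\le\mu^{1+p}$.*

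## 3 Sampled State Similarity Metrics

### 3.1 Fixed Point with Correlated Samples

**Definition 3.1.** A *sampler* $X$ of *width* $k$ gives, for each action $a$, a random table $(X^a_{s,i})_{s\in S,\,i\le k}$ in which $X^a_{s,i}$ has law $P_s^a$. The joint law is arbitrary and may depend on $c$ and on the whole MDP. A *simulator* is a sampler of width one. Writing $\hat P_s^a$ for the empirical distribution of row $s$, the *sampled metric* $d_X$ is the fixed point of

$$F_X(h)(s,s')=\max_a\Big((1-c)|r_s^a-r_{s'}^a|+c\,\mathbb E\,T_K(h)(\hat P_s^a,\hat P_{s'}^a)\Big).$$

The inner term is the assignment problem of Ferns et al. (2006). For a simulator it is just $h(X_s^a,X_{s'}^a)$.

The map $F_X$ is a monotone contraction that preserves pseudometrics. Averaging a coupling of two rows over the table gives a coupling of the true distributions, so $F_X\ge F$. Hence

$$d_{fix}\le d_X,\qquad\text{and}\qquad F_X(h)\le h\ \Longrightarrow\ d_X\le h. \tag{1}$$

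Every sampled metric therefore bounds value differences. The question is how much it exaggerates.

The expectation in $F_X$ corresponds to redrawing the table at each iteration, whereas Ferns et al. (2006) keep one table throughout. Redrawing is needed for (1). Consider a state of reward $0$ that, with equal probability, stays put or enters an absorbing state of reward $1$. Its distance from an absorbing state of reward $0$ is $c/(2-c)$, but one frozen sample gives only $c/2$ on average.

With independent entries, each row has expected total variation error at most $\frac12\sqrt{n/k}$. The triangle inequality and (1) then give

$$d_X\le d_{fix}+H\sqrt{n/k}. \tag{2}$$

We are interested in $k$ much smaller than $n$.

### 3.2 One Sample

**Theorem 3.2.** *Every MDP has a simulator $X$ such that*

$$d_{fix}\le d_X\le4\,d_{fix}^{\,\theta},\qquad\theta=\frac1{2H\ln\big(112(1+\ln n)\big)}.$$

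Thus one sample gives a metric that vanishes exactly on bisimilar pairs and is small on nearly bisimilar ones. The simulator in the proof is built from $d_{fix}$ itself. We remove this circularity next.

### 3.3 Randomized Partition Refinement

Given $\varepsilon\in(0,1)$, put

$$\lambda=\sqrt c,\quad \eta=\frac{(1-\lambda)^2}4,\quad J=\Big\lceil2H\ln\frac4\varepsilon\Big\rceil,\quad Z=\ln(n^3|A|J^2),\quad\Gamma=260\,|A|H^2Z.$$

Start with $\Pi_0=\{S\}$. For $j=1,\dots,J$, obtain $\Pi_j$ by splitting the blocks of $\Pi_{j-1}$ according to the integers

$$\Big\lfloor\frac{r_s^a}{\lambda^j}+\xi_{j,a}\Big\rfloor,\qquad\Big\lfloor\frac{Z\,P_s^a(B)}{\eta\,\lambda^{2(j-i)}}+\xi_{j,a,i,B}\Big\rfloor\qquad(a\in A,\ 1\le i<j,\ B\in\Pi_i). \tag{3}$$

The shifts $\xi$ are independent, uniform on $[0,1)$, and shared by all states. For $s\ne s'$, set $u(s,s')=4\lambda^j$, where $j$ is the last level at which $s$ and $s'$ share a block. With $u(s,s)=0$, this is an ultrametric.

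The partitions also define a simulator $X$. To draw from $P_s^a$, choose a block of $\Pi_1$, then a block of $\Pi_2$ inside it, and so on down to a state, always with the correct conditional probabilities. The choices made inside a given block are coupled across all $s$ by Fact 2.1. Different blocks and levels use independent randomness.

**Theorem 3.3.** *The partitions can be computed with $O(NJ^2\log n)$ arithmetic operations and $O(N+nJ)$ words of memory. Moreover:*

1. *with probability at least $1-1/n$, we have $d_{fix}\le d_X\le u$ on all pairs;*
2. *$\Pi_j$ separates $s$ from $s'$ with probability at most $\Gamma^jd_{fix}(s,s')$;*
3. *$\mathbb E\,u\le10\,d_{fix}^{\,\theta}+\varepsilon$, where $\theta=1/(4H\ln\Gamma)$.*

If $|A|$, $H$ and $\ln(1/\varepsilon)$ are polylogarithmic in $n$, the running time is nearly linear in the size of the MDP, and $\theta=\Omega(1/(H\log\log n))$. Each $\Pi_j$ can be used directly as an aggregation.

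### 3.4 Many Samples

These exponents are small, but no sampler of substantially sublinear width improves their order.

**Theorem 3.4.** *For every $\zeta\in(0,1)$ there is $\gamma>0$ such that the following holds for all large $n$ and all integers $T$ with $1/\gamma\le T\le e^{(\ln n)^{1/3}}$. There is an MDP with at most $n$ states and $O(\log n)$ actions, and a set $W$ of at least $n^\gamma$ states, such that*

$$d_{fix}(s,s')\le(\ln n)^{-\gamma T}\qquad\text{and}\qquad d_X(s,s')\ge c^T/4$$

*for all distinct $s,s'\in W$, every $c$, and every sampler $X$ of width at most $n^{1-\zeta}$. The actions affect only the rewards.*

With $T$ of order $H$, polynomially many states lie within $(\log n)^{-\Omega(H)}$ of one another, yet every sampler places them at constant distance.

To read off the exponent, suppose that $d_X\le\Lambda\,d_{fix}^{\,\theta}$ with $\theta\ge3/(\gamma H\ln\ln n)$. The theorem gives $\Lambda\ge e^{T/H}/4$. For $H\le e^{(\ln n)^{1/4}}$ and the largest allowed $T$, this exceeds every polynomial in $n$. An additive error $\varepsilon\le c^T/8$ changes this bound only by a factor of two.

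Together with Theorem 3.2, this shows that **the optimal exponent is $\Theta(1/(H\log\log n))$ at every width from $1$ to $n^{1-\zeta}$.** By (2), Theorem 3.4 would be false at width $n^{1+\zeta}$.

### 3.5 Long Horizons

When $H$ is very large, two states can be similar simply because their trajectories eventually merge. Consider a Markov chain.

- Its *coupling time* is the least $L$ such that every pair of states has a causal coupling with $\Pr[Y_L=Y'_L]\ge1/2$.
- Its *simulation time* is the least $G$ such that one simulator, drawn independently at each step, merges every given pair within $G$ steps with probability at least $1/2$.

Repeated attempts show that, for any rewards, $d_{fix}\le2L/H$ and $d_X\le2G/H$ for that simulator. Let $G(n,L)$ be the largest simulation time among chains with at most $n$ states and coupling time at most $L$.

**Theorem 3.5.** *There is an absolute constant $C$ such that, for all $n,L\ge C$,*

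$$C^{-1}(\log_2n)^{1-C/L}\ \le\ \log_2G(n,L)\ \le\ CL\,(\log_2n)^{1-1/L}.$$

So every chain of bounded coupling time has a simulator that merges states in $n^{o(1)}$ steps. The worst case becomes polynomial once $L$ is of order $\log\log n$. The simulator for the upper bound correlates whole trees of hypothetical future transitions, in the spirit of the copying tests of Larsen and Skou (1991), and then keeps only the first transition.

## 4 A Hard Instance

Fix $\delta\in(0,1/4]$. Constants in this section depend only on $\delta$, and $m$ is sufficiently large. Write $|v|$ for Hamming weight in $\mathbb F_2^m$. Choose $\rho\in(0,1/4)$ so that a ball of radius $R=\rho m$ has at most $2^{\delta m/4}$ points. Set $\beta=2^{-\delta m/2}$ and $D=\lceil2^{\delta m/8}\rceil$.

Let $\mathcal C$ be a subspace of codimension $\lceil\delta m\rceil$. Call $v$ *ambiguous* if $|v+z|<R$ for some nonzero $z\in\mathcal C$. Call $x$ and $y$ *far* if $|x+y+z|\ge R$ for all $z\in\mathcal C$. Equivalently, $x+y$ is unambiguous and has weight at least $R$. Being far depends only on the two cosets. By counting, all but a fraction $\beta$ of the points are far from any given point.

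**Lemma 4.1.** *There are constants $q,b$, a subspace $\mathcal C$, and isometries $g_1,\dots,g_D$ of the cube with the following properties.*

1. *Among the vectors of each weight, at most a fraction $\beta$ are ambiguous.*
2. *For all $x,y$ there is a set $E(x,y)$ of at most $2q$ indices such that, for distinct $i,j\notin E(x,y)$, the vector $g_ix+g_iy$ is unambiguous and the pairs $(g_ix,y)$, $(x,g_iy)$ and $(g_ix,g_jy)$ are far.*
3. *If $g$ is a product of $b$ independent uniform choices among the $g_i$, then for all $x,y$ the law of $(gx,gy)$ is at most twice the uniform law on pairs at Hamming distance $|x+y|$.*

For $\kappa\in[m^{-1/4},1]$, the *cyclic chain* passes repeatedly through $\ell=b+4$ phases. A state consists of a phase and a position. The position is a coset of $\mathcal C$ in phase $b+2$ and a point otherwise.

| Phase | Move leading to the next phase |
|---|---|
| $0$ | *Blur:* independently keep each bit with probability $\kappa$, and otherwise redraw it uniformly |
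| $1,\dots,b$ | *Scramble:* apply a uniformly chosen $g_i$ |
| $b+1$ | *Project:* replace $x$ by $x+\mathcal C$ |
| $b+2$ | *Lift:* choose a uniform point of the coset |
| $b+3$ | *Scramble*, returning to phase $0$ |

The *lazy chain* is the same, except that a state in phase $0$ stays put with probability $1/2$. Both chains have at most $\ell2^m$ states.

**Lemma 4.2.** *In the cyclic chain, any two states of phase $0$ have a causal coupling with $\Pr[Y_t\ne Y'_t]\le m\kappa^{t/\ell}$. If $m\kappa^j\le1/4$ for an integer $j$, the lazy chain has coupling time at most $C_1j$, for a constant $C_1$.*

A *run of width $k$* is a process $(Y_t,Y'_t)$ of the following kind. At each step a table of width $k$ with correct marginals is drawn independently of the past, from a law that may depend on $t$. Given the past and the table, each coordinate moves according to the empirical distribution of its own row. The two moves may be coupled arbitrarily. Every run is a causal coupling.

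**Lemma 4.3.** *There is a constant $\gamma_1>0$ such that, in either chain, every run of width $k\le2^{(1-2\delta)m}$ started from far points in phase $0$ satisfies*

$$\Pr[Y_t=Y'_t\text{ for some }t\le T]\le T\,e^{-\gamma_1\kappa^2m}.$$

The two lemmas differ at the lift. A coupling designed for one pair can restore the small difference that the pair had before projection. A table must choose its lifts for all pairs at once, and scrambling conceals which pair matters. The table almost always produces a large difference, which undoes the progress made by the blur.

## 5 Conclusions and future work

We have determined, up to a constant in the exponent, how well freshly sampled transitions can approximate the bisimulation metric. One correlated sample attains the optimal order. For moderate horizons and numbers of actions, so does a nearly linear time variant of partition refinement. Improving the order takes $n^{1-o(1)}$ samples per state.

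The lower bounds concern samplers in the sense of Definition 3.1. They do not cover schemes that correlate tables across iterations, and they do not limit the running time of arbitrary algorithms. We leave open whether some nearly linear time algorithm achieves an exponent independent of $H$. It would also be useful to remove $|A|$ from the exponent in Theorem 3.3, and to measure how the algorithm behaves on natural problems.

## Appendix A: Proofs

Throughout, $d=d_{fix}$. The fixed point equation gives, for every action $a$,

$$|r_s^a-r_{s'}^a|\le H\,d(s,s'),\qquad T_K(d)(P_s^a,P_{s'}^a)\le2\,d(s,s'). \tag{4}$$

**Proof of Theorem 3.2.** For each action, couple the distributions $P_s^a$ by Fact 2.2 with $h=d$. Put $\alpha=112(1+\ln n)$. By Jensen's inequality and (4),

$$c\,\mathbb E\,d(X_s^a,X_{s'}^a)^\theta\le c\,\alpha^\theta d(s,s')^\theta=c\,e^{1/(2H)}d(s,s')^\theta\le\sqrt c\;d(s,s')^\theta.$$

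Since $H^\theta\le2$, we also have $|r_s^a-r_{s'}^a|\le\min(1,Hd(s,s'))\le2d(s,s')^\theta$. Hence

$$F_X(4d^\theta)\le\big(2(1-c)+4\sqrt c\big)d^\theta\le4d^\theta,$$

and (1) applies. □

**Proof of Theorem 3.3.** A block of probability zero contributes the integer $0$ in (3). For each triple $(j,i,a)$, it is therefore enough to list the nonzero integers of each state and sort these lists. This gives the stated time and memory.

For real $x,y$, the integers $\lfloor x+\xi\rfloor$ and $\lfloor y+\xi\rfloor$ differ with probability $\min(1,|x-y|)$. So two vectors at $\ell_1$ distance $w$, rounded with independent shifts in each coordinate, differ with probability at most $w$ and agree with probability at most $e^{-w}$. Write $\|P-Q\|_{\Pi_i}=\sum_{B\in\Pi_i}|P(B)-Q(B)|$.

*Part 1.* Condition on the levels below $j$, and then take a union bound over $s,s',a,i,j$. With probability at least $1-n^2|A|J^2e^{-Z}=1-1/n$, whenever $s$ and $s'$ share a block of some $\Pi_j$, $j\ge1$, we have

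$$|r_s^a-r_{s'}^a|\le\lambda^j,\qquad\|P_s^a-P_{s'}^a\|_{\Pi_i}\le\eta\lambda^{2(j-i)}\qquad(a\in A,\ 1\le i<j). \tag{5}$$

Fix partitions for which this holds.

Consider the simulator's draws from two distributions $P$ and $Q$. Both enter a block $B\in\Pi_{i-1}$ with probability at most $\min(P(B),Q(B))$. Suppose that $0<P(B)\le Q(B)$. By Fact 2.1, both enter $B$ and then choose different sub-blocks with probability at most

$$2P(B)\sum_{B'}\Big(\frac{Q(B')}{Q(B)}-\frac{P(B')}{P(B)}\Big)_+\le2\sum_{B'}|Q(B')-P(B')|,$$

where $B'$ ranges over the blocks of $\Pi_i$ inside $B$. The case $Q(B)\le P(B)$ is symmetric. The draws thus first separate at level $i$ with probability at most $2\|P-Q\|_{\Pi_i}$.

If $u(s,s')=4\lambda^j$ with $j\ge1$, then (5) gives

$$\mathbb E\,u(X_s^a,X_{s'}^a)\le4\lambda^{j-1}+\sum_{i=1}^{j-1}2\eta\lambda^{2(j-i)}\cdot4\lambda^{i-1}\le4\lambda^{j-1}\Big(1+\frac{1-\lambda}2\Big).$$

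Using $c=\lambda^2$ and $1-c\le2(1-\lambda)$, we obtain

$$F_X(u)(s,s')\le4\lambda^j\Big(\frac{1-\lambda}2+\lambda+\frac{1-\lambda}2\Big)=u(s,s').$$

The same inequality is immediate when $j=0$ or $s=s'$. Now apply (1).

*Part 2.* Let $p_j(s,s')$ be the separation probability, so that $p_0=0$. Assume $p_i\le\Gamma^id$ for $i<j$. Under any fixed coupling of $P$ and $Q$, the quantity $\|P-Q\|_{\Pi_i}$ is at most twice the probability of landing in different blocks. Taking the coupling that is optimal for $d$ and using (4),

$$\mathbb E\|P_s^a-P_{s'}^a\|_{\Pi_i}\le4\Gamma^id(s,s').$$

We have $\lambda^{-2}\le2$, $\eta^{-1}\le16H^2$ and $\Gamma\ge4$. A union bound over the integers in (3) gives

$$p_j\le\Big(\Gamma^{j-1}+|A|H2^j+64|A|H^2Z\sum_{i=1}^{j-1}2^{j-i}\Gamma^i\Big)d\le\big(1+2|A|H+256|A|H^2Z\big)\Gamma^{j-1}d\le\Gamma^jd.$$

*Part 3.* Fix a pair and let $d$ denote its distance. For every $j\le J$ we have $\mathbb E\,u\le4\lambda^j+4\Gamma^jd$, and $4\lambda^J\le\varepsilon$. If $d=0$, take $j=J$. Otherwise take $j=\min(J,\lfloor\ln(1/d)/(2\ln\Gamma)\rfloor)$. This gives

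$$\mathbb E\,u\le\varepsilon+4\sqrt2\,d^\theta+4\sqrt d\le\varepsilon+10d^\theta.\qquad\square$$

**Proof of Lemma 4.1.** A uniformly random $\mathcal C$ contains a given nonzero vector with probability at most $2^{-\delta m}$. A given vector is therefore ambiguous with probability at most $2^{-3\delta m/4}$. The ambiguous fractions, summed over all weights, have expectation at most $(m+1)2^{-3\delta m/4}\le\beta$. Fix a subspace satisfying part 1.

Choose the $g_i$ independently, each a uniform permutation of coordinates followed by a uniform translation. Fix $x,y$. Call $\{i\}$ *bad* if one of the three conditions in part 2 that involve only $i$ fails. Call $\{i,j\}$ bad if $(g_ix,g_jy)$ or $(g_jx,g_iy)$ is not far.

There are at most $D^2$ such sets, and each is bad with probability at most $3\beta$. These events are independent for disjoint sets. The probability that some pair $x,y$ has $q$ disjoint bad sets is thus at most

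$$4^m(3\beta D^2)^q\le4^m2^{-q\delta m/5}.$$

This tends to zero for $q>10/\delta$. Otherwise, let $E(x,y)$ be the union of a maximal disjoint family of bad sets. It meets every bad set, which proves part 2.

Part 3 is a trace argument of the kind used by Alon and Roichman (1994). Let $U_i$ be the permutation matrix of $g_i$ acting on pairs of points. Then $\Phi=\mathbb E\,U_i$ is the orthogonal projection that averages over pairs at the same Hamming distance. It satisfies $U_i\Phi=\Phi U_i=\Phi$ and $\|U_i-\Phi\|\le1$. Put $\Delta=D^{-1}\sum_i(U_i-\Phi)$.

In the expansion of $\mathbb E\operatorname{tr}(\Delta^{\mathsf T}\Delta)^p$, every term in which some index occurs exactly once vanishes. At most $D^pp^{2p}$ index sequences remain, and each contributes at most $4^mD^{-2p}$. By Markov's inequality,

$$\Pr\big[\|\Delta\|>D^{-1/4}\big]\le4^mp^{2p}D^{-p/2},$$

which tends to zero for a fixed integer $p>32/\delta$.

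Take $b=\lceil64/\delta\rceil$. The $b$-step transition matrix on pairs is $\Phi+\Delta^b$, and every entry of $\Delta^b$ is at most $D^{-b/4}\le4^{-m}$. The walk preserves distance, and the nonzero entries of $\Phi$ are at least $4^{-m}$. This proves part 3. □

**Proof of Lemma 4.2.** For two copies in the same phase, maintain a vector $v$ such that the second position is the first translated by $v$. Use the same holding decisions, the same redrawn coordinates and bits, and the same isometries. At a lift, if the first copy goes to $x$, send the second to $x+v$.

This coupling is causal. Only a blur changes $|v|$, and it multiplies the expectation of $|v|$ by $\kappa$. After $j$ blurs the copies differ with probability at most $m\kappa^j$. The cyclic chain makes $\lceil t/\ell\rceil$ blurs in $t$ steps, which gives the first claim.

The phase of the lazy chain is an irreducible aperiodic chain on $\ell$ states. Independent copies therefore reach a common phase in constant expected time, after which we use the coupling above. The first $j$ joint blurs are completed in expected time $O(j)$, and hence within $C_1j$ steps with probability at least $3/4$. The second claim follows. □

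**Proof of Lemma 4.3.** Whenever a copy scrambles from $x$ to $x'$, assign it an index chosen uniformly from $\{i:g_ix=x'\}$, using auxiliary randomness. Include these indices in the past. Conditionally on the past, each new index is uniform on $\{1,\dots,D\}$.

An *accident* occurs if the copies are at points $x,y$ and one of them scrambles with an index in $E(x,y)$. This has probability at most $4q/D$ per step. Lemma 4.1(2) gives the following rule.

> $(*)$ If both copies scramble without accident, they end up far, unless their indices agree and their Hamming distance is below $R$. In that case the distance is unchanged.

In particular, a far pair stays far under joint scrambles without accident. It also stays far under projections and lifts.

Call $t$ a *start* if at time $t$ the copies are far and in phase $0$, and both blur at the next step. They then share a phase until time $t+\ell$. We bound the probability that $t$ is a start, no accident occurs in these $\ell$ steps, and yet the copies meet during them or are not far at the end.

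*The blur.* At time $t$ the positions differ in $w_0\ge R$ coordinates. A blur flips each bit with probability $(1-\kappa)/2$. By Hoeffding's inequality, a given copy flips more than $(1-\kappa)w_0/2+\kappa w_0/4$ of these coordinates with probability at most $e^{-\kappa^2R/8}$. If neither copy does so, the new distance $w$ is at least $\kappa R/2$.

*The scrambles.* Condition on the past up to time $t+1$, with $w\ge\kappa R/2$. By $(*)$, we need only consider the case where $w<R$ and the indices agree in all $b$ scrambles. On that event, the resulting pair $(x,x+v)$ is determined by the indices of the first copy, which are independent and uniform. By Lemma 4.1(3), its law restricted to the event is at most twice the law $\nu$ under which $x$ is uniform and $v$ is an independent uniform vector of weight $w$.

Hence the event occurs with $v$ ambiguous with probability at most $2\beta$. Suppose that $v$ is unambiguous. Then the two cosets are distinct. The difference $v'$ after the lift lies in $v+\mathcal C$, so either $v'=v$ or $|v'|\ge R$. In the second case the final scramble makes the pair far, by $(*)$. It remains to bound the probability that $v'=v$.

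*The lift.* The table used for the lift is independent of the past, so we may fix it. For a point $y$, let $f(y)$ be the fraction of entries equal to $y$ in the row of the coset $y+\mathcal C$. Then $f$ has mean $1/|\mathcal C|$, and its support has density at most $k/|\mathcal C|\le\beta$. However the two rows are coupled, the conditional probability that $v'=v$ is at most

$$\sum_{y\in x+\mathcal C}\min\big(f(y),f(y+v)\big).$$

Let $B_\tau=\{f>\tau\}$, with density $\mu_\tau\le\beta$. Under $\nu$, the mean of this sum is

$$|\mathcal C|\int_0^1\Pr_\nu[x\in B_\tau,\ x+v\in B_\tau]\,d\tau.$$

A vector of Bernoulli$(w/m)$ bits has weight exactly $w$ with probability at least $1/(m+1)$, since $w$ is the mode. Fact 2.3 therefore bounds the mean by

$$(m+1)\,|\mathcal C|\int_0^1\mu_\tau^{1+w/m}\,d\tau\le(m+1)\beta^{w/m}\le(m+1)2^{-\delta\kappa R/4}.$$

Altogether, the probability of a failed start at time $t$ is at most

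$$\varphi=2e^{-\kappa^2R/8}+2\beta+2(m+1)2^{-\delta\kappa R/4}.$$

*Conclusion.* Copies in different phases are distinct. They can regain a common phase only when one holds in phase $0$ while the other scrambles into it. Without an accident they are then far, by Lemma 4.1(2). By induction, in the absence of accidents and failed starts, the copies never meet and are far whenever both are in phase $0$.

The probability of meeting by time $T\ge1$ is thus at most $T\varphi+4q(T+\ell)/D$. Since $\sqrt m\le\kappa^2m\le m$, this is at most $Te^{-\gamma_1\kappa^2m}$ for a suitable constant $\gamma_1$. □

**Proof of Theorem 3.4.** Take $\delta=\zeta/4$ and the largest $m$ with $(T+1)\ell2^m\le n$. Then $m=(1-o(1))\log_2n$. For large $n$ we thus have $m\ge\ln n$ and $2^{(1-2\delta)m}\ge n^{1-\zeta}$. Use the cyclic chain with $\kappa=m^{-1/4}$.

Give the states of the chain binary names of length $O(\log n)$, any two differing in at least a third of their bits. Random names have this property with positive probability. There is one action for each bit position.

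A state of the MDP consists of a state of the chain and a clock in $\{0,\dots,T\}$. While the clock is below $T$, every action has reward $0$ and advances both the chain and the clock. States with clock $T$ are absorbing, and there action $a$ pays the $a$-th bit of the name.

Let $W$ be a maximal set of pairwise far points, placed at phase $0$ and clock $0$. Then $|W|\ge1/\beta\ge n^{\delta/4}$. For $s,s'\in W$ and $T\ge8\ell$, unrolling the fixed point equation along the coupling of Lemma 4.2 gives

$$d(s,s')\le\Pr[Y_T\ne Y'_T]\le m^{1-T/(4\ell)}\le(\ln n)^{-T/(8\ell)}.$$

Now let $X$ be a sampler of width at most $n^{1-\zeta}$, and let $s\ne s'$. At each step, choose a uniform action and draw its table. Match the two current rows optimally for the cost $d_X$, and move to a uniformly chosen matched pair. The action is independent of the past and the clock is deterministic, so this is a run of the cyclic chain.

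A maximum over actions is at least their average, so $d_X(s,s')\ge c^T\,\mathbb E\,d_X(Y_T,Y'_T)$. Distinct absorbing states are at distance at least $1/3$. Lemma 4.3 gives, for large $n$,

$$d_X(s,s')\ge\tfrac13c^T\big(1-Te^{-\gamma_1\sqrt m}\big)\ge c^T/4.$$

Take $\gamma=\min(\delta/4,\,1/(8\ell))$. □

**Proof of Theorem 3.5.** *Lower bound.* Use the lazy chain with $\delta=1/4$ and the largest $m$ such that $\ell2^m\le n$. Let $j=\lfloor L/C_1\rfloor$, which is at least $8$ if $C$ is large, and let $\kappa=m^{-2/j}$. By Lemma 4.2, the coupling time is at most $L$. Every simulator defines a run of width one. By Lemma 4.3, the simulation time is at least $\frac12\exp(\gamma_1m^{1-4/j})$, as required.

*Upper bound.* Let $P$ have at most $n$ states and coupling time at most $L$. Put

$$z=(\log_2n)^{1-1/L},\qquad M=\lfloor(\log_2n)^{1/L}\rfloor.$$

Define the *overlap* of two distributions $\mu,\mu'$ to be $\sum_\omega\min(\mu(\omega),\mu'(\omega))$.

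Suppose first that $M\le3$, so that $z>\frac14\log_2n$. Any two rows of $P^L$ have overlap at least $1/2$. By Cauchy–Schwarz, their inner product is at least $1/(4n)$. The simulator with independent entries therefore merges any pair within $L$ steps with at least this probability. The simulation time is at most $4nL\le2^{7Lz}$.

Now let $M\ge4$. Let $\mu_x^0$ be the point mass at $x$, and define distributions on $S^{M^j}$ by

$$\mu_x^j=\sum_{x'}P_{xx'}\,(\mu_{x'}^{j-1})^{\otimes M}.$$

Let $o_j(x,y)$ be the overlap of $\mu_x^j$ and $\mu_y^j$, so that $o_0$ is the indicator of equality. Overlap is jointly concave, and it is supermultiplicative under products. Hence $o_j(x,y)\ge\mathbb E\,o_{j-1}(x',y')^M$ for every coupling $(x',y')$ of $P_x$ and $P_y$.

Apply this backwards along a causal coupling, using $o_0^M=o_0$ first and Jensen's inequality afterwards. For all $x,y$ we obtain

$$o_L(x,y)\ge\Pr[Y_L=Y'_L]^{M^{L-1}}\ge2^{-z}. \tag{6}$$

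For $1\le j\le L$, define a simulator $f_j$ as follows. Draw $\omega_x\sim\mu_x^j$ for all $x$, coupled by Fact 2.1. Then draw $f_j(x)$ from the posterior distribution of the mixture component $x'$ given $\omega_x$. The pair $(f_j(x),\omega_x)$ has law $P_{xx'}(\mu_{x'}^{j-1})^{\otimes M}(\omega)$, so $f_j(x)$ has law $P_x$.

Let $\sigma=\frac12\,2^{-16z}$. We claim that

$$o_j(x,y)\ge\sigma\quad\Longrightarrow\quad\Pr\big[o_{j-1}(f_j(x),f_j(y))\ge\sigma\big]\ge\sigma/4. \tag{7}$$

By Fact 2.1, $\omega_x=\omega_y$ with probability at least $\sigma/2$. The probability of the intersection of two events is at most the geometric mean of their probabilities. Summing over the common value of $\omega_x$ and $\omega_y$ therefore gives

$$\Pr[\omega_x=\omega_y,\ f_j(x)=x',\ f_j(y)=y']\le\sqrt{P_{xx'}P_{yy'}}\,\Big(\sum_\omega\sqrt{\mu_{x'}^{j-1}(\omega)\,\mu_{y'}^{j-1}(\omega)}\Big)^M.$$

Write each product in the inner sum as a minimum times a maximum. By Cauchy–Schwarz, that sum is at most $\sqrt{2o_{j-1}(x',y')}$. Also $\sum_{x',y'}\sqrt{P_{xx'}P_{yy'}}\le n$. So the pairs with $o_{j-1}(x',y')<\sigma$ contribute at most

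$$n(2\sigma)^{M/2}\le2\sigma n\,(2\sigma)^{M/4}=2\sigma n\,2^{-4zM}\le2\sigma/n\le\sigma/4.$$

Here we used $M\ge4$, $zM\ge\frac12\log_2n$ and $n\ge8$. This proves (7).

Finally, let the simulator use $f_j$ for a uniformly random $j\in\{1,\dots,L\}$. With probability $L^{-L}$, its next $L$ choices are $L,L-1,\dots,1$. By (6) and (7), any pair then reaches $o_0\ge\sigma$, and so merges, with probability at least $(\sigma/4)^L$. Repeating, the simulation time is at most $L\lceil(4L/\sigma)^L\rceil$. Since $z\ge4^{L-1}\ge L$, this is $2^{O(Lz)}$. □

## References

Alon, N., & Roichman, Y. (1994). Random Cayley graphs and expanders. *Random Structures and Algorithms*, 5.

Angel, O., & Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Calo, S., Jonsson, A., Neu, G., Schwartz, L., & Segovia-Aguas, J. (2024). Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056.

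Calo, S., Jonsson, A., Neu, G., Schwartz, L., & Segovia-Aguas, J. (2025). Distances for Markov chains from sample streams. arXiv:2505.18005.

Castro, P. S. (2020). Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*.

Castro, P. S., Kastner, T., Panangaden, P., & Rowland, M. (2021). MICo: Improved representations via sampling-based state similarity for Markov decision processes. *NeurIPS*.

Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. *STOC*.

Chen, D., van Breugel, F., & Worrell, J. (2012). On the complexity of computing probabilistic bisimilarity. *FoSSaCS*.

Dean, T., Givan, R., & Leach, S. (1997). Model reduction techniques for computing approximately optimal solutions for Markov decision processes. *UAI*.

Fakcharoenphol, J., Rao, S., & Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *JCSS*, 69.

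Ferns, N., Castro, P. S., Precup, D., & Panangaden, P. (2006). Methods for computing state similarity in Markov decision processes. *UAI*. arXiv:1206.6836.

Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*.

Givan, R., Dean, T., & Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147.

Grimmett, G., & Holmes, M. (2021). Non-coupling from the past. *Progress in Probability*. arXiv:1907.05605.

Indyk, P., & Thaper, N. (2003). Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*.

Karloff, H., Khot, S., Mehta, A., & Rabani, Y. (2009). On earthmover distance, metric labeling, and 0-extension. *SIAM Journal on Computing*, 39.

Khot, S., & Naor, A. (2006). Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334.

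Kleinberg, J., & Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *JACM*, 49.

Larsen, K., & Skou, A. (1991). Bisimulation through probabilistic testing. *Information and Computation*, 94.

Li, C. T., & Anantharam, V. (2019). Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

Ng, A., & Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Propp, J., & Wilson, D. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, 9.

Sixta, S., & Rosenthal, J. S. (2026). Common random number simulation as the optimal coordinatewise coupling for iterated random functions. arXiv:2611.01787.

Tao, Z., Xu, W., & You, X. (2025). A generalized bisimulation metric of state similarity between Markov decision processes. arXiv:2509.18714.
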